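\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\hu}{\hat\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sign}

\title{The Round Complexity of Concentration Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

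\begin{document}
\maketitle

\begin{abstract}
Raghavendra and Yau round sum-of-squares relaxations for list-decodable learning by conditioning on data points being inliers or outliers, until the estimator has variance at most $\eta$ in every direction. With inlier fraction $\beta$ they need $\eta=\Theta(\beta)$, and they use $O(\beta^{-4})$ rounds. We determine the worst-case cost of this step, for estimators in the unit ball and inliers with bounded second moments.
\begin{itemize}
\item \emph{Conditioning:} For $\eta=\Theta(\beta)$, every adaptive strategy needs $\beta^{-3+o(1)}$ rounds, even on a true distribution and even if it chooses when to stop. Conditioning on uniformly random points matches this bound.
\item \emph{Reweighting:} In the same regime, polynomial reweighting succeeds in degree $\tilde O(\beta^{-3/2})$. It is therefore quadratically stronger than conditioning.
\end{itemize}
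The construction also limits the pinning lemma. There are distributions on $\{0,1\}^N$, with $N=K^{O(1)}$, whose covariance has an eigenvalue at least $NK^{-2/3-o(1)}$ with probability $0.99$ after any $K$ adaptive pinnings. In contrast, $K$ random pinnings make the \emph{expected} covariance matrix $O(N/K)$ in operator norm.
\end{abstract}

\tableofcontents

\section{Introduction}

When most of the data are outliers, several hypotheses may fit equally well, and a learner can only return a short list \cite{BBV,CSV}. A sum-of-squares (SoS) relaxation then behaves like a mixture of hypotheses, which must be separated by rounding. Raghavendra and Yau \cite{RY} introduced \emph{concentration rounding} for this purpose, and regard it as their main technical contribution. The method picks a data point, samples whether it is an inlier, conditions on the outcome, and repeats.

The task can be stated as follows. Fix $Z_1,\dots,Z_N\in\R^d$ and an integer $M=\beta N$. The variable $w_i$ indicates that $Z_i$ is an inlier, and the estimator is $\hu=\frac1M\sum_iw_iZ_i$. (For regression, $Z_i$ is the covariate times its label, rescaled.) Let $\cP$ be the system
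\begin{equation}\label{eq:P}
w_i^2=w_i,\qquad \sum_iw_i=M,\qquad \|\hu\|^2\le1,\qquad \frac1M\sum_iw_i\ip{Z_i,v}^2\le2\ \text{ for all unit }v .
\end{equation}
We are given a distribution or pseudodistribution satisfying $\cP$, and we write $\cQ$ for the covariance of $\hu$. In each round a \emph{conditioning strategy} either stops, or chooses an index $i$, samples $w_i$ from its current marginal, and conditions on that value. Its choices may depend arbitrarily on the input and on earlier outcomes. The goal is to reach $\op\cQ\le\eta$.

The variance in any one fixed direction falls to $\eta$, in expectation, after $O(1/(\beta\eta))$ rounds. To handle all directions at once, Raghavendra and Yau track the trace of $\cQ$, noting that the operator norm is hard to control. This takes $O(1/(\beta^2\eta^2))$ rounds, and they set $\eta=\beta/8$ \cite[Section 3]{RY}. One might expect the second factor of $1/\eta$ to be an artifact of using the trace, or to disappear under a better choice of points. We show that it does not.

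\paragraph{Our Results.}
The main result is a lower bound against all conditioning strategies.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $1/\beta\ge2$ be an integer, let $\eta\in(0,1)$, put $\Lambda=\exp\big(C\sqrt{\log(1/\beta\eta)}\big)$, and suppose $\eta\le1/\Lambda$. Then there are $d,N\le(\beta\eta)^{-C}$, points $Z_1,\dots,Z_N\in\R^d$, and a probability distribution on solutions of $\cP$, such that every conditioning strategy with at most
\[
\frac1\Lambda\cdot\frac1{\beta\eta^2}\cdot\min\Big\{1,\sqrt{\eta/\beta}\Big\}
\]
rounds ends with $\op\cQ>\eta$ with probability at least $0.99$.
\end{theorem}

For $\beta=O(\eta)$ this is tight up to a factor $O(\Lambda)$. The matching upper bound is a small variation on \cite[Theorem 5.2 and Corollary 3.4]{RY}.

\begin{theorem}\label{thm:uniform}
Start from a pseudoexpectation of degree at least $2K+4$ satisfying $\cP$, and condition on $K$ independent uniformly random indices. The final covariance satisfies $\op{\E\cQ}\le2/(\beta K)$. If $\phi\in(0,1/2]$ and $K\ge\lceil4/(\beta\eta^2)\rceil\lceil\log_2(1/\phi)\rceil$, then with probability at least $1-\phi$ we have $\op\cQ\le\eta$ at some round.
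\end{theorem}

Thus at $\eta=\Theta(\beta)$ the number of rounds can be improved from $\beta^{-4}$ to $\beta^{-3\pm o(1)}$, and no further. It is possible to do better by giving up conditioning.

\begin{theorem}\label{thm:reweight}
For $\eta,\phi\in(0,1/2]$ there is $k=O(\eta^{-3/2}\log(1/\phi))$ with the following property. Given a pseudoexpectation of degree at least $k+4$ satisfying $\cP$, one can sample a polynomial reweighting of degree at most $k$ that satisfies $\cP$, equals the input on average, and has $\op\cQ\le\eta$ with probability at least $1-\phi$.
\end{theorem}

Since the output equals the input on average, it preserves the expected correlation with the inliers, as list decoding requires. Finally, the case $\beta=1/2$ of the construction gives a statement about the hypercube.

\begin{corollary}\label{cor:cube}
For every large $K$ there is a distribution on $\{0,1\}^N$, with $N\le K^{O(1)}$, such that every decision tree of depth $K$ reaches, with probability at least $0.99$, a leaf where the conditional covariance has operator norm at least $NK^{-2/3}e^{-O(\sqrt{\log K})}$.
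\end{corollary}

These results have two limits. First, Theorem~\ref{thm:main} concerns the rounding step on worst-case inputs satisfying $\cP$. We do not claim that our distribution is output by the regression SDP of \cite{RY}, and we prove no hardness for regression itself. Second, a gap remains when $\beta\gg\eta$. At $\beta=1/2$ we only place the number of rounds between $\eta^{-3/2+o(1)}$ and $O(\eta^{-2})$.

\paragraph{Related Work.}

\paragraph{List Decodable Learning.}
Karmalkar, Klivans and Kothari \cite{KKK} solved list-decodable regression concurrently with \cite{RY}, by a rounding that does not condition repeatedly. Diakonikolas et al.\ \cite{DKPPS} proved statistical query lower bounds for that problem.

\paragraph{Conditioning and Pinning.}
Rounding by conditioning goes back to \cite{BRS,GS,RT}, and the pinning lemma was found independently in \cite{Mon}. A heavy-tailed version appears in \cite{ABH}. Eldan \cite{Eld} gives decompositions that control the expected covariance matrix; see also \cite{EM}.

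The closest lower bound is that of Jain, Koehler and Risteski \cite{JKR}, who refuted a conjecture of Allen, O'Donnell and Zhou \cite{AO}. They show that the average absolute covariance can remain $\Omega(K^{-1/2})$ after pinning any fixed set of $K$ coordinates. For the operator norm this yields only $\Omega(N/K)$, the rate for a single direction. We know of no earlier lower bound against adaptive strategies that exceeds this rate by a polynomial factor.

\paragraph{Reweighting and Codes.}
Barak, Kothari and Steurer \cite{BKS} developed reweighting as a generalization of conditioning, and \cite{AHR} combines the two operations. Theorem~\ref{thm:reweight} applies this idea with the classical Fej\'er--Korovkin kernel. Our hard distribution borrows from sparse superposition codes \cite{JB}, and from the all-or-nothing transitions of sparse inference \cite{RXZ}.

\section{Preliminaries}

\subsection{Sum-of-Squares Toolkit}

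A pseudoexpectation $\pE$ of degree $k$ is a linear functional on polynomials of degree at most $k$, with $\pE1=1$. It \emph{satisfies} $\cP$ if, within that degree, it vanishes on multiples of the equations and is nonnegative on every square times a (possibly empty) product of the inequalities. If $q$ is a sum of terms of the latter kind and $\pE q>0$, then the \emph{reweighting} $f\mapsto\pE[qf]/\pE[q]$ satisfies $\cP$ in correspondingly lower degree. Conditioning is reweighting by $w_i^2$ or $(1-w_i)^2$.

A univariate polynomial $q$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-x^2)\sigma_1$ for sums of squares $\sigma_0,\sigma_1$, with both terms of degree at most $\deg q+1$. The lower bound uses only true distributions.

\subsection{Parameters}

Let $K$ be the integer part of the bound in Theorem~\ref{thm:main}. Let $D$ be an absolute constant, fixed in the proof of Lemma~\ref{lem:window}. Set
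\begin{gather*}
L=\log\frac1{\beta\eta},\qquad \lambda=e^{\sqrt L},\qquad \xi=e^{-3L},\qquad \gamma=\lambda^{-2D-1},\qquad \delta=\eps^2=\frac{\lambda\eta}\gamma,\qquad \nu=\frac{\beta\delta}{1-\beta},\\
\Delta=10\lceil L\rceil,\quad n=\lceil L^3\rceil,\quad R=\lceil20\nu K\rceil+10\Delta,\quad m=4nR,\quad \kappa=L\sqrt{m\delta},\quad \tau=\lceil2\Delta/\nu\rceil .
\end{gather*}
Also set $d=\lceil e^{100L}\rceil$ and $N=d^6/\beta$.

The hypothesis $\eta\le1/\Lambda=\lambda^{-C}$ forces $L\ge C^2$. Taking $C$ large, we may therefore use asymptotic notation as $L\to\infty$. In particular $\lambda$ exceeds every fixed power of $L$. For $C$ large in terms of $D$, the two terms of the minimum defining $K$, together with $\eta\le\lambda^{-C}$, give
\begin{equation}\label{eq:budget}
R\delta\le1/\lambda\qquad\text{and}\qquad R^2\beta\delta\le1/\lambda .
\end{equation}
We will use the following consequences:
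\begin{equation}\label{eq:small}
L\eps\le\kappa\le\lambda^{-1/3},\qquad K\delta\beta^2\kappa^2\le\lambda^{-1/2},\qquad \tau\ge1/\delta\ge\lambda R,\qquad K,\tau,m\le e^{2L}.
\end{equation}
Let $I=[\beta(1-2\kappa),\beta(1+2\kappa)]$, and let $\Gamma\subset I$ be an $e^{-5L}$-net of size $e^{O(L)}$.

\subsection{Organization}

Section~\ref{sec:overview} gives the construction and derives Theorem~\ref{thm:main} from two lemmas. Sections~\ref{sec:light} and~\ref{sec:window} prove the main lemma. Section~\ref{sec:upper} proves the upper bounds. The routine feasibility lemma is proved in Appendix~\ref{app}.

\section{Technique Overview: The Hard Distribution}\label{sec:overview}

\paragraph{The codebook.}
The set of \emph{words} $\cC$ has levels $r=1,\dots,R$. Level $r$ contains $\lceil ne^r\rceil$ words $a$, each with weight $\pi_a=e^{-r}$. Each level thus has total weight in $[n,2n]$, and $\log|\cC|\le2R$. Draw independent points $Z_i\sim N(0,\mathrm{Id})$ and uniform unit vectors $v_a\in\R^d$. The \emph{codebook} is the sign matrix
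\[
c_a(i)=\sgn\ip{v_a,Z_i},
\]
with one row per word. It is fixed once and for all, and the strategy knows it.

\paragraph{The inliers.}
Draw a hidden set $A\subseteq\cC$ of \emph{active} words, including each $a$ independently with probability $\pi_a/(1+\pi_a)$. Put
\[
f_i(A)=\prod_{a\in A}\big(1+\eps c_a(i)\big),
\]
and let $p_i(A)$ be $\beta f_i(A)$ clipped to the interval $I$. Given $A$, the bits $w_i$ are independent with means $p_i(A)$. We will change a few bits of $w$ to make it an exact solution of $\cP$.

Call $A$ \emph{tame} if $|A|\le m$ and $|f_i(A)-1|\le\kappa$ for all $i$. We write $A+a$ and $A-a$ for adding and removing a word. If $A$ is tame, no clipping occurs for $A$ or for any $A\pm a$.

\paragraph{Why the variance persists.}
We first give the intuition. Each round raises the log-odds of every active word by about $\nu/2$. An active word of level $r$ is therefore discovered after about $2r/\nu$ rounds. For about $1/\nu$ rounds around that time its status is uncertain, and $\hu$ has variance about $\delta$ along $v_a$. When one level is resolved, the next takes its place.

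Up to $R\approx1/\delta$ levels fit in the unit ball, so this can last $R/\nu\approx1/(\beta\delta^2)$ rounds. The direction of large variance is random, so there is no conflict with the bound on $\E\cQ$. The second condition in \eqref{eq:budget} keeps active words from disturbing each other's odds. It is the source of the factor $\sqrt{\eta/\beta}$.

The difficulty is adaptivity. A strategy can choose indices on which different words imitate each other, and it wins if it finds a single moment at which no word is uncertain. We show that it has almost no control over words whose odds are still tiny, because they are too numerous. We then follow these words through the last $\tau$ rounds, in which the strategy can disguise only a few of them.

\medskip
A \emph{transcript} is a sequence $h=((i_1,b_1),\dots,(i_t,b_t))$ of $t\le K$ distinct indices and their values. By averaging, it suffices to consider deterministic strategies that never repeat an index. We extend them arbitrarily to transcripts of probability zero.

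\begin{lemma}[Feasibility]\label{lem:feasible}
With probability $1-o(1)$ over $(Z_i)$ and $(v_a)$, the following hold.
\begin{enumerate}
\item $\frac1N\sum_i\ip{Z_i,v}^4\le4$ for every unit $v$, and $A$ is tame with probability at least $1-\xi^2$.
\item There is a random solution $w^*$ of $\cP$, coupled with $(A,w)$, with this property. For every strategy, with probability at least $1-\xi$, the vectors $w$ and $w^*$ produce the same transcript and
\[
\ip{v_a,\hu(w^*)}\ge0.6\eps\ \text{ for all }a\in A,\qquad \ip{v_a,\hu(w^*)}\le0.2\eps\ \text{ for all }a\notin A .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Some word is always uncertain]\label{lem:main}
With probability $1-o(1)$ the codebook has the following property. Run any strategy on $w$ for at most $K$ rounds, and let $h$ be its final transcript. Then with probability $1-o(1)$, uniformly over strategies, some word $a$ has $\gamma\le\Pr[a\in A\mid h]\le1/2$.
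\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $(Z_i)$ and $(v_a)$ satisfying both lemmas. The hard distribution is the law of $w^*$. Fix a strategy, and let $P$ and $P^*$ be the laws of its final transcript on $w$ and on $w^*$. Let $\cG$ be the event in part 2 of Lemma~\ref{lem:feasible}.

Call $h$ good if it has a word $a$ as in Lemma~\ref{lem:main}, if $\Pr[\cG^c\mid w\text{ produces }h]\le\gamma/2$, and if $P^*(h)\le2P(h)$. The laws $P$ and $P^*$ are within $\xi$ in total variation. So the good transcripts have $P^*$-probability at least $1-o(1)-2\xi/\gamma-2\xi\ge0.99$.

Condition on $w^*$ producing a good $h$. Then $\ip{v_a,\hu}\ge0.6\eps$ with probability at least $\gamma/4$, and $\ip{v_a,\hu}\le0.2\eps$ with probability at least $1/8$. Hence
\[
\op\cQ\ge\frac\gamma4\cdot\frac18\cdot(0.4\eps)^2=\frac{\lambda\eta}{200}>\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cube}]
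Take $\beta=1/2$ and $\eta=K^{-2/3}e^{-C'\sqrt{\log K}}$ for a large constant $C'$. Then Theorem~\ref{thm:main} covers $K$ rounds. Lemma~\ref{lem:feasible} gives $\sum_i\ip{Z_i,v}^2\le2N$ for unit $v$, so $\op\cQ\le8\op{\Cov(w^*\mid h)}/N$.
\end{proof}

\section{Words with Small Odds}\label{sec:light}

In this section and the next, Lemmas~\ref{lem:lln}, \ref{lem:rip} and~\ref{lem:mask} describe properties of the codebook that do not involve a strategy. The other statements assume a fixed codebook that has these properties and satisfies Lemma~\ref{lem:feasible}, together with a fixed strategy. We let the strategy continue arbitrarily after it stops, so that its transcript $h_t$ after $t$ rounds is defined for every $t\le K$.

\subsection{Two Basic Tools}

\paragraph{Rows are nearly uniform.}
With probability $1-o(1)$, the matrix $(\ip{Z_i,Z_j}/d)_{ij}$ is entrywise within $d^{-1/3}$ of the identity. Fix such points. The rows of the codebook are then independent. On any $t\le K$ columns, a row is the sign vector of a centered Gaussian whose covariance has eigenvalues in $[1-\alpha,1+\alpha]$, where $\alpha=Kd^{-1/3}$. Compare its density with those of $N(0,(1\pm\alpha)\mathrm{Id})$. Since $K\alpha=o(1)$, we get
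\begin{equation}\label{eq:uniform}
\text{each sign pattern on $t\le K$ columns has probability in }[2^{-t-1},2^{-t+1}].
\end{equation}

\paragraph{Exchanging a word.}
For $a\notin A$, let $g_a(h,A)$ be the ratio of the posterior probabilities of $A+a$ and $A$ given $h$. These are the odds of $a$ for an observer who is told the status of every other word. Posteriors given $h$ do not depend on the strategy. For every $F\ge0$, reindexing the sum gives
\begin{equation}\label{eq:swap}
\E\sum_{a\in A}F(a,A-a,h)=\E\sum_{a\notin A}g_a(h,A)\,F(a,A,h).
\end{equation}
Here $h$ may be taken at a fixed time or at the stopping time. This is a finite form of the Georgii--Nguyen--Zessin identity.

For a transcript $h$ of length $t$ and a vector $p\in I^t$, define
\[
G_a(h,p)=\pi_a\prod_{j\le t}\Big(1+\eps c_a(i_j)\frac{b_j-p_j}{1-p_j}\Big),\qquad q_a(h)=G_a\big(h,(\beta,\dots,\beta)\big).
\]
If $A$ or $A+a$ is tame, Bayes' rule gives $g_a(h,A)=G_a(h,p)$ with $p_j=p_{i_j}(A)$. The \emph{score} $q_a(h)$ ignores the other words.

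\subsection{Scores Approximate the Odds}

Call a transcript \emph{typical} if it contains at most $3\beta K+1/\delta$ ones. Each value is $1$ with conditional probability at most $1.1\beta$. By an exponential moment bound, $h_K$ is typical except with probability $e^{-1/\delta}\le\xi$. For an integer $x$, let
\[
B(h,x)=\big\{a:\ e^{-x-1}<q_a(h)\le e^{-x},\ \text{ and }q_a(h')\le e^{2-x}\text{ for every prefix $h'$ of }h\big\}.
\]

\begin{lemma}\label{lem:lln}
With probability $1-o(1)$ over the codebook, the following hold for all transcripts $h$.
\begin{enumerate}
\item For every $p\in I^t$, the words with $q_a(h)\le e^{2-\Delta}$ and $|\log(G_a(h,p)/q_a(h))|>1$ have total score at most $\xi^2$.
\item If $h$ is typical and $x\in[\Delta,2\Delta]$ is an integer, then $B(h,x)$ has total score in $[n/4,5n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $h$, and put $y_j=(b_j-\beta)/(1-\beta)$. Let $Q$ be the law of independent signs $c_j$ with means $\eps y_j$. By \eqref{eq:uniform}, for any event $U$ about the entries of row $a$ in the columns of $h$,
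\[
\tfrac12\pi_aQ(U)\le\E\big[q_a(h)\mathbf 1_U\big]\le2\pi_aQ(U).
\]
We first estimate the means of the two totals.

For part 1, rounding $p$ to $\Gamma^t$ changes $\log G_a$ by $o(1)$. So it suffices to treat $p\in\Gamma^t$, with threshold $1/2$ in place of $1$. Put $y'_j=(b_j-p_j)/(1-p_j)$. Then
\[
\log(G_a/q_a)=\sum_j\log(1+z_j),\qquad z_j=\frac{\eps c_j(y'_j-y_j)}{1+\eps c_jy_j}.
\]
Under $Q$ the $z_j$ are independent, have mean zero, and are $O(\eps\beta\kappa)$ in absolute value. By \eqref{eq:small}, $\sum_jz_j^2=O(\lambda^{-1/2})$. Hoeffding's inequality gives $Q(|\log(G_a/q_a)|>1/2)\le2e^{-\Omega(\sqrt\lambda)}$. Since $\sum_a\pi_a\le m$, the total has mean $o(\xi^2)$.

For part 2, let $H=\sum_j\log(1+\eps c_jy_j)$, so that $q_a=\pi_ae^H$. Typicality gives $\delta\sum_jy_j^2\le5\nu K+1\le R/4$. Under $Q$, the variable $H$ therefore has mean at most $R/4$ and variance $O(R)$. Hence $Q(H>R/2)=o(1)$.

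As the prefix $h'$ shrinks from $h$ to the empty transcript, $q_a(h')/q_a(h)$ is a nonnegative $Q$-martingale of mean one. It stays below $e^2$ with probability at least $1-e^{-2}$. On that event $H\ge-2$, and the prefix condition follows from $q_a(h)\le e^{-x}$. For each sign pattern, the only level whose score can lie in $(e^{-x-1},e^{-x}]$ is $r=\lceil H+x\rceil$. This level exists whenever $-2\le H\le R/2$. So the total has mean in $[0.4n,4n]$.

Both totals are sums over words of independent terms in $[0,e^{2-\Delta}]$. By Chernoff bounds, each claim fails with probability $\exp(-\Omega(\xi^2e^\Delta))\le\exp(-\Omega(e^{4L}))$. There are only $e^{O(KL+L)}$ choices of $h$, $p$ and $x$, and $K\le e^{2L}$.
\end{proof}

Let $\cE$ be the event that $A$ is tame, $h_K$ is typical, and for all $a\in A$ and $t\le K$,
\begin{equation}\label{eq:track}
\max_{t'\le t}q_a(h_{t'})\le e^{2-\Delta}\quad\Longrightarrow\quad g_a(h_t,A-a)\le e\,q_a(h_t).
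\end{equation}

\begin{lemma}\label{lem:track}
$\Pr[\cE^c]=O(\xi)$.
\end{lemma}

\begin{proof}
Suppose $A$ is tame and $a$ first violates \eqref{eq:track} at time $t$. The ratio $g_a/q_a$ starts at $1$ and changes by a factor $1+o(1)$ per round. So at time $t$ it lies in $(e,e^2]$. By \eqref{eq:swap} and part 1 of Lemma~\ref{lem:lln}, the expected number of such words is at most $e^2\xi^2$. Sum over $t\le K$.
\end{proof}

\subsection{Active Words Keep Arriving}

Fix a possible stopping time $T\le K$. We single out the words that should become uncertain shortly after time $T$. Put
\[
s=\max\{0,T-\tau\},\qquad u=\nu(T-s),\qquad x=\big\lceil u/2+D\sqrt L\big\rceil,\qquad B=B(h_s,x),\qquad S=A\cap B .
\]
Note that $u\le2\Delta+1$. If $s>0$, then $x\in[\Delta,2\Delta]$. If $s=0$, then $B$ is level $x$, and $g_a=q_a=\pi_a$ at time $s$. In both cases, for typical $h_s$,
\begin{equation}\label{eq:B}
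n/4\le\sum_{a\in B}q_a(h_s)\le5n\qquad\text{and}\qquad|B|\le14ne^x .
\end{equation}
Also, on $\cE$ every $a\in S$ has $g_a(h_s,A-a)\le e\,q_a(h_s)$.

\begin{lemma}\label{lem:count}
With probability $1-O(\xi)$, we have $n/80\le|S|\le40n$.
\end{lemma}

\begin{proof}
By \eqref{eq:swap} at time $s$ and \eqref{eq:B},
\[
j\Pr[|S|=j,\ \cE]\le5en\Pr[|S|=j-1].
\]
So $\Pr[|S|>j]\le\Pr[\cE^c]+\frac12\Pr[|S|>j-1]$ for $j\ge30n$. Iterating gives $\Pr[|S|>40n]\le2\Pr[\cE^c]+2^{-10n}$.

Next suppose that $\cE$ holds and $|S|\le n/40$. By part 1 of Lemma~\ref{lem:lln} (or directly, if $s=0$),
\[
\sum_{a\in B\setminus A}g_a(h_s,A)\ge\frac{n/4-\xi^2-|S|}e\ge\frac n{20}.
\]
Now \eqref{eq:swap} gives $\frac n{20}\Pr[|S|=j,\ \cE]\le(j+1)\Pr[|S|=j+1]$ for $j\le n/40$. So $\Pr[|S|\le j]\le\Pr[\cE^c]+\frac12\Pr[|S|\le j+1]$ for $j+1\le n/40$. Iterating gives $\Pr[|S|<n/80]\le2\Pr[\cE^c]+2^{-\Omega(n)}$.
\end{proof}

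\section{The Last Rounds Before Stopping}\label{sec:window}

We keep the notation $T,s,u,x,B,S$. Sums and products over $j$ run over the \emph{window} $s<j\le T$. Write $c_{aj}=c_a(i_j)$ and $\bar\eps=\eps/(1-\beta)$. We compare three predictions of the value $b_j$, made with decreasing amounts of side information:
\[
\rho^A_j=p_{i_j}(A),\qquad \rho^S_j=\E[b_j\mid h_{j-1},S],\qquad \hat\rho_j=\E[b_j\mid h_{j-1}].
\]
All three lie in $I$. For a sequence of predictions $\rho$ and a vector $z\in\R^B$, put
\[
Y_a(\rho)=\bar\eps\sum_jc_{aj}(b_j-\rho_j),\qquad V(z)=\nu\sum_j\Big(\sum_az_ac_{aj}\Big)^2 .
\]

A Bernoulli variable $b$ with mean in $I$ satisfies $\log\E e^{\theta(b-\E b)}=\frac12\theta^2\beta(1-\beta)(1+O(\kappa+|\theta|))$ for $|\theta|\le1$. Apply this round by round. For each of the three predictions, and every $z$ with $\|z\|_1\le L^6$, we get
\begin{equation}\label{eq:mgf}
\E\exp\big(\ip{z,Y(\rho)}-V(z)/2\big)\le2 .
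\end{equation}
The expectation is conditional on $h_s$ and on the side information of that prediction, and $z$ may depend on these. The error accumulated in the exponent is $O(\kappa L^6)\cdot uL^{12}=o(1)$.

\subsection{Few Words Can Be Disguised}

\begin{lemma}\label{lem:rip}
With probability $1-o(1)$ over the codebook, $V(z)\le L^3\|z\|_2^2$ for every window of every transcript and every $z\in\{0,\pm1\}^\cC$ with at most $L^6$ nonzero entries.
\end{lemma}

\begin{proof}
For uniform signs and $z\ne0$, we have $\E\exp\big((\sum_az_ac_a)^2/4\|z\|_2^2\big)\le2$. By \eqref{eq:uniform}, a fixed $z$ and a fixed window fail with probability at most $2^{L^6+\tau}e^{-L^3/4\nu}=e^{-\Omega(\tau L^2)}$. Since $L^6R\le\tau$, there are $e^{O(\tau L)}$ choices of $z$ and of the columns in the window.
\end{proof}

The evidence for an active word could also be cancelled by uncertainty about the other words. For any set $S_0\subseteq B$ and any $a\in S_0$, let
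\[
\rho^{S_0,a}_j=\E\big[p_{i_j}(A-a)\mid h_{j-1},\ A\cap B=S_0\big].
\]
Once the transcript and $B$ are fixed, this number depends only on the rows in $S_0$ and the rows outside $B$. It depends on row $a$ only through the columns $i_1,\dots,i_{j-1}$. For $\omega\in\Gamma^{T-s}$, say that $a$ is \emph{masked in} $(h_T,S_0,\omega)$ if
\[
\sum_j(\rho^{S_0,a}_j-\omega_j)^2\le\beta L^5\qquad\text{and}\qquad\bar\eps\sum_jc_{aj}(\rho^{S_0,a}_j-\omega_j)<-1 .
\]

\begin{lemma}\label{lem:mask}
With probability $1-o(1)$ over the codebook, the following holds for every $T$ and every $h_s$ with $|B|\le14ne^x$. There is a set $X\subseteq B$ with $\sum_{a\in X}q_a(h_s)\le\xi$ that has this property. For every extension $h_T$ of $h_s$, every $\omega$, and every $S'\subseteq B\setminus X$ with $|S'|\le40n$, at most $L^8$ words $a\in B\setminus(X\cup S')$ are masked in $(h_T,S'+a,\omega)$.
\end{lemma}

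\begin{proof}
We use the disjoint-occurrence argument of Erd\H os and Tetali \cite{ET}. Fix $T$ and $h_s$. Reveal the columns $i_1,\dots,i_s$, which determine $B$, and suppose $|B|\le14ne^x$. Reveal also all rows outside $B$. The rows in $B$ remain independent. By \eqref{eq:uniform}, the law of each of them on any window is at most $4$ times the uniform law.

Call a subset of $B$ \emph{spoiled} if it is a disjoint union $S'\cup F$, with $|S'|\le40n$ and $|F|=\lceil L^8\rceil$, such that for some $h_T$ and $\omega$ every $a\in F$ is masked in $(h_T,S'+a,\omega)$. Given what has been revealed, whether a set is spoiled depends only on its own rows.

Fix $S'$, $F$, $h_T$, $\omega$ and the rows in $S'$. The masking events for different $a\in F$ are independent. If row $a$ were uniform on the window, the second sum in the definition would be a martingale. Masking requires it to fall below $-1$ while its quadratic variation is at most $2\nu L^5$. By Azuma's inequality, $a$ is masked with probability at most
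\[
4\exp\big(-1/(4\nu L^5)\big)=\exp\big(-\Omega(\tau/L^6)\big).
\]
So all of $F$ is masked with probability $e^{-\Omega(\tau L^2)}$. There are $e^{O(\tau L)}$ choices of $(S',F,h_T,\omega)$. The expected number of spoiled sets is therefore at most $e^{-\tau}$.

With probability $1-(K+1)e^{-\tau}$, there are no spoiled sets for any $T$ with $s=0$. For these $T$ take $X=\emptyset$.

For $s>0$, let $J=\lceil e^{3L}\rceil$. By independence, the probability that there are $J$ disjoint spoiled sets is at most $e^{-\tau J}$. This survives a union bound over the $e^{O(KL)}$ choices of $(T,h_s)$. Let $X$ be the union of a maximal family of disjoint spoiled sets. Its total score is at most $J(40n+\lceil L^8\rceil)e^{-\Delta}\le\xi$, and $B\setminus X$ contains no spoiled set.
\end{proof}

\subsection{An Active Word Reaches a Short List}

From now on, $\omega$ is $\hat\rho$ rounded to $\Gamma$, and $X$ is given by Lemma~\ref{lem:mask}. (Set $X=\emptyset$ if the lemma does not apply.) For $A'\subseteq\cC$, define
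\begin{align*}
\cL(h_T)&=\big\{a\in B:\ Y_a(\hat\rho)\ge u-(D-1)\sqrt L\big\},\\
\cM(h_T,A')&=\big\{a\in B\setminus(X\cup A'):\ a\text{ is masked in }(h_T,(A'\cap B)+a,\omega)\big\}.
\end{align*}
The list $\cL$ is determined by the transcript alone.

\begin{lemma}\label{lem:window}
For each $T\le K$, the following holds with probability $1-O(\xi)$. We have $|S|\le40n$ and $|\cL(h_T)|\le\lambda^{2D}$. Moreover, some $a\in S$ has $g_a(h_T,A-a)\le1/\lambda$ and satisfies one of these conditions:
\begin{itemize}
\item $a\in\cL(h_T)$;
\item $a\in\cM(h_T,A-a)$ and $|\cM(h_T,A-a)|\le L^8$.
\end{itemize}
\end{lemma}

\begin{proof}
We discard a bounded number of events of probability $O(\xi)$. First, we may assume $\cE$ and the conclusion of Lemma~\ref{lem:count}. By \eqref{eq:swap} at time $s$, we have $\Pr[\cE,\ S\cap X\ne\emptyset]\le e\xi$. So we may also assume $S\cap X=\emptyset$.

\medskip\noindent\emph{Step 1: some word of $S$ sees little noise.}
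Let $\rho$ be $\rho^A$ or $\rho^S$, write $Y=Y(\rho)$, and let $\sigma$ be uniform in $\{\pm1\}^S$. By \eqref{eq:mgf} and Markov's inequality, except with probability $2\xi$,
\[
\log\E_\sigma\exp\big(L^{-3/2}\ip{\sigma,Y}-L^{-3}V(\sigma)/2\big)\le3L .
\]
Apply the Gibbs variational inequality with independent signs $\sigma_a$ of means $\sgn(Y_a)/L$. Their relative entropy from uniform is at most $|S|/L^2$. Under them, Lemma~\ref{lem:rip} gives $\E V(\sigma)\le(u+L)|S|$. Hence
\[
L^{-5/2}\sum_{a\in S}|Y_a|\le\frac{(u+L)|S|}{2L^3}+\frac{|S|}{L^2}+3L=O\big(|S|/L^2\big).
\]
The implied constant does not depend on $D$. We can therefore fix $D$ so that some $a\in S$ has
\begin{equation}\label{eq:noise}
|Y_a(\rho^A)|+|Y_a(\rho^S)|\le(D-2)\sqrt L .
\end{equation}

\medskip\noindent\emph{Step 2: this word has small odds.}
Condition on $h_s$ and a tame $A$, and take any $a\in S$. Put $\eps_j=\eps c_{aj}/(1+\eps c_{aj})$. In round $j$, the quantity $\log g_a(h_j,A-a)$ increases by
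\[
-\log\Big(1-\eps_j\frac{b_j-\rho^A_j}{1-\rho^A_j}\Big)=\bar\eps c_{aj}(b_j-\rho^A_j)+\zeta_j .
\]
By Taylor expansion, $|\zeta_j|=O(\eps\kappa)\,|b_j-\rho_j^A|$, and $\zeta_j$ has conditional mean $\frac\nu2(1+O(\kappa))$. Its conditional variance is $O(\nu\kappa^2)$. Bernstein's inequality for martingales gives $\sum_j\zeta_j\le u/2+1$, except with probability $e^{-\Omega(1/L\kappa^2)}\le\xi/n$. So this holds for all $a\in S$ at once. For the word in \eqref{eq:noise},
\[
g_a(h_T,A-a)\le e^{1-x}\cdot e^{u/2+1+(D-2)\sqrt L}\le1/\lambda .
\]

\medskip\noindent\emph{Step 3: knowing $S$ changes the predictions little.}
Let $\ell^S_j$ and $\hat\ell_j$ be the probabilities that the predictions $\rho^S_j$ and $\hat\rho_j$ assign to the observed value $b_j$. Then
\[
\E\Big[\sqrt{\hat\ell_j/\ell^S_j}\ \Big|\ h_{j-1},S\Big]\le1-\tfrac12\Big(\sqrt{\rho^S_j}-\sqrt{\hat\rho_j}\Big)^2\le\exp\Big(-\frac{(\rho^S_j-\hat\rho_j)^2}{10\beta}\Big).
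\]
By Bayes' rule, $\prod_j\hat\ell_j/\ell^S_j=\Pr[S\mid h_s]/\Pr[S\mid h_T]\ge\Pr[S\mid h_s]$. There are $e^{O(nL)}$ subsets of $B$ of size at most $40n$. So $\Pr[S\mid h_s]\ge e^{-O(nL)}$, except with probability $\xi$. Markov's inequality, applied to the supermartingale given by the last display, now yields
\begin{equation}\label{eq:energy}
\sum_j(\rho^S_j-\hat\rho_j)^2=O(\beta nL)=O(\beta L^4),
\end{equation}
again except with probability $\xi$.

\medskip\noindent\emph{Step 4: the word is listed or masked.}
For $a\in A$, the number $c_{aj}\big(p_{i_j}(A)-p_{i_j}(A-a)\big)$ always lies in $[0,2\eps\beta]$. It is at least $\eps\beta(1-2\kappa)$ when $A$ is tame. By Doob's maximal inequality, $\Pr[A\text{ is not tame}\mid h_{j-1},S]\le\kappa$ throughout the window, except with probability $\xi^2/\kappa\le\xi$. So for every $a\in S$,
\[
\bar\eps\sum_jc_{aj}(\rho^S_j-\rho^{S,a}_j)\ge u(1-3\kappa)\ge u-1,\qquad\sum_j(\rho^S_j-\rho^{S,a}_j)^2=O(\beta L).
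\]
Together with \eqref{eq:energy}, this shows that the first condition for masking in $(h_T,S,\omega)$ holds.

Take the word $a$ in \eqref{eq:noise}. If it is masked, then it lies in $\cM(h_T,A-a)$, which has at most $L^8$ elements by Lemma~\ref{lem:mask}. If it is not masked, then
\begin{align*}
Y_a(\hat\rho)&=Y_a(\rho^S)+\bar\eps\sum_jc_{aj}\Big[(\rho^S_j-\rho^{S,a}_j)+(\rho^{S,a}_j-\omega_j)+(\omega_j-\hat\rho_j)\Big]\\
&\ge-(D-2)\sqrt L+(u-1)-1-1 ,
\end{align*}
so $a\in\cL$.

\medskip\noindent\emph{Step 5: the list is short.}
Let $k=\lceil L\rceil$. By \eqref{eq:mgf} for $\hat\rho$, except with probability $\xi$,
\begin{equation}\label{eq:list}
\sum_{F\subseteq B,\ |F|=k}\exp\Big(\sum_{a\in F}Y_a(\hat\rho)-V(\mathbf 1_F)/2\Big)\le\frac2\xi\binom{|B|}k .
\end{equation}
We may assume $|\cL|\ge k':=\lceil L^5\rceil$. Choose a uniform $k'$-subset $F'$ of $\cL$, and then a uniform $k$-subset $F$ of $F'$. Separating the diagonal terms of $V$ and using Lemma~\ref{lem:rip},
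\[
\E V(\mathbf 1_F)\le ku+(k/k')^2\,\E V(\mathbf 1_{F'})\le ku+k .
\]
By Jensen's inequality, the left side of \eqref{eq:list} is at least $\binom{|\cL|}k\exp\big(k(u/2-(D-1)\sqrt L-1)\big)$. Take $k$-th roots and use \eqref{eq:B}:
\[
|\cL|\le O(1)\,|B|\,e^{-u/2}\lambda^{D-1}=O(n\lambda^{2D-1})\le\lambda^{2D}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

Let $\cG$ be the event that the conclusion of Lemma~\ref{lem:window} holds for every $T\le K$. Then $\Pr[\cG^c]=O((K+1)\xi)=o(1)$. Let $h$ be the final transcript, and take $T$ to be its length. Then $B$, $X$, $\omega$ and $\cL$ are functions of $h$. Put $P_a=\Pr[a\in A\mid h]$ and $U=\{a\in B:P_a>1/2\}$.

The set $U$ is usually small. If $|U|>160n$, then given $h$ we have $|S|\ge|A\cap U|>|U|/4>40n$ with probability at least $1/3$. So $\Pr[|U|>160n]\le3\Pr[\cG^c]=o(1)$.

Suppose that $\cG$ holds, that $|U|\le160n$, and that no word has $P_a\in[\gamma,1/2]$. The active word given by Lemma~\ref{lem:window} is then of one of three kinds:
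\begin{enumerate}
\item $g_a(h,A-a)\le1/\lambda$ and $a\in\cM(h,A-a)$, with $|\cM(h,A-a)|\le L^8$;
\item $g_a(h,A-a)\le1/\lambda$ and $a\in U$, with $|U|\le160n$;
\item $P_a<\gamma$ and $a\in\cL$, with $|\cL|\le\lambda^{2D}$.
\end{enumerate}
By \eqref{eq:swap}, the expected numbers of active words of the first two kinds are at most $L^8/\lambda$ and $160n/\lambda$. By the definition of $P_a$, the expected number of the third kind is at most $\gamma\lambda^{2D}=1/\lambda$. All three are $o(1)$. So the supposed event has probability $o(1)$, which proves the lemma. \qed

\section{Rounding Algorithms}\label{sec:upper}

Both algorithms use the trace potential of \cite{RY}. Each step replaces $\pE$ by a random pseudoexpectation whose average is $\pE$. By Jensen's inequality, the expected variance does not increase in any direction.

Suppose that whenever $\op\cQ>\eta$, a step lowers the expected variance along the top eigenvector by at least $\alpha$. Then it lowers the expected trace by at least $\alpha$. The trace lies in $[0,1]$. So from any starting point, we reach $\op\cQ\le\eta$ within $\lceil2/\alpha\rceil$ steps with probability at least $1/2$. After $\lceil2/\alpha\rceil\lceil\log_2(1/\phi)\rceil$ steps, the failure probability is at most $\phi$.

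\subsection{Uniform Conditioning}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $f=\ip{v,\hu}$ for a unit vector $v$. Variances and covariances refer to $\pE$. By the law of total variance, conditioning on $w_i$ lowers $\Var f$ by $\Cov(f,w_i)^2/\Var w_i$ in expectation, where $0/0=0$. By Cauchy--Schwarz, $\Var w_i\le\pE w_i$, and \eqref{eq:P},
\[
(M\Var f)^2=\Big(\sum_i\ip{Z_i,v}\Cov(f,w_i)\Big)^2\le2M\sum_i\frac{\Cov(f,w_i)^2}{\Var w_i}.
\]
So a uniformly random index lowers $\Var f$ by at least $\beta(\Var f)^2/2$ in expectation. This gives the second claim, with $\alpha=\beta\eta^2/2$.

For the first claim, fix $v$ and let $a_t$ be the expected variance after $t$ rounds. Jensen's inequality gives $a_{t+1}\le a_t-\beta a_t^2/2$. Hence $1/a_{t+1}\ge1/a_t+\beta/2$, and $a_K\le2/(\beta K)$.
\end{proof}

\subsection{Reweighting}

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
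Let $J=\lceil5/\sqrt\eta\rceil$ and $t_j=2\pi j/J$ for $j\in[J]$. Define
\[
F(t)=\frac2J\Big|\sum_{l=1}^{J-1}\sin(\pi l/J)\,e^{\mathrm ilt}\Big|^2,\qquad q_j(\cos t)=\frac{F(t-t_j)+F(t+t_j)}{2J}.
\]
Since $F$ is even, each $q_j$ is a polynomial of degree less than $J$ that is nonnegative on $[-1,1]$. The functions $F(t)$ and $F(t)\cos t$ have means $1$ and $\cos(\pi/J)$. They are trigonometric polynomials of degree less than $J$, so averaging over $J$ equally spaced points computes these means exactly. Also $(\cos t-\cos t_j)^2\le2-2\cos(t\pm t_j)$. It follows that on $[-1,1]$,
\[
\sum_jq_j(y)=1,\qquad\sum_jq_j(y)(y-\cos t_j)^2\le2-2\cos(\pi/J)\le\eta/2 .
\]

Let $v$ be the top eigenvector of $\cQ$, and let $y=\ip{v,\hu}$. Then $1-y^2$ equals $1-\|\hu\|^2$ plus a sum of squares. So each $q_j(y)$ is a valid reweighting, and the last inequality holds under $\pE$. Choose $j$ with probability $\pE q_j(y)$ and reweight by $q_j(y)$. The result averages to $\pE$. Its expected variance along $v$ is at most $\pE\sum_jq_j(y)(y-\cos t_j)^2\le\eta/2$. We may thus take $\alpha=\eta/2$, and each step uses degree $O(\eta^{-1/2})$.
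\end{proof}

\appendix

\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
We first take probabilities over $(Z_i)$, $(v_a)$, $A$ and $w$ together.

\medskip\noindent\emph{Tameness.}
Since $\E|A|\le m/2$, we have $|A|\le m$ except with probability $e^{-\Omega(m)}$. Given such an $A$ and given $Z_i$, the signs $c_a(i)$ are independent and uniform. Also $|\log f_i(A)|\le m\delta+2\eps|\sum_{a\in A}c_a(i)|$. By Hoeffding's inequality and a union bound over $i$, the set $A$ is tame except with probability $e^{-\Omega(L^2)}$.

\medskip\noindent\emph{Moments.}
Call $w$ \emph{faithful} if
\[
\Big|\sum_iw_i-M\Big|\le e^{-10L}N,\qquad\frac1M\sum_iw_iZ_iZ_i^T\preceq\tfrac32\mathrm{Id},\qquad\|\hu(w)\|\le\tfrac12,
\]
and $\ip{v_a,\hu(w)}$ is at least $0.7\eps$ for $a\in A$ and at most $0.1\eps$ for $a\notin A$.

Except with probability $O(1/d)$, we have $|\ip{v_a,v_b}|\le d^{-1/3}$ for all $a\ne b$. Fix such vectors, and fix $A$ with $|A|\le m$. The pairs $(Z_i,w_i)$ are then independent and identically distributed. For any word $a$, the Gaussian vector $(\ip{v_b,Z_i})_{b\in A\cup\{a\}}$ is within total variation distance $O(md^{-1/3})\le e^{-30L}$ of a standard Gaussian vector $(z_b)$. For the standard vector, with $f=\prod_{b\in A}(1+\eps\sgn z_b)$,
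\[
\E f=1,\qquad\E[fz_a]=\eps\sqrt{2/\pi}\cdot\mathbf 1_{a\in A},\qquad\E f^2=\E[f^2z_a^2]\le(1+\delta)^m\le2,
\]
and clipping occurs with probability $e^{-\Omega(L^2)}$. By Cauchy--Schwarz,
\[
\E w_i/\beta=1\pm O(e^{-15L}),\qquad\E[w_i\ip{v_a,Z_i}]/\beta=\eps\sqrt{2/\pi}\cdot\mathbf 1_{a\in A}\pm O(e^{-15L}).
\]
Because $p_i(A)\in I$, we also have $\|\E w_iZ_i\|\le2\kappa\beta$ and $\E w_iZ_iZ_i^T\preceq(1+2\kappa)\beta\,\mathrm{Id}$.

By Chebyshev's inequality, the empirical averages of $w_i$, $w_iZ_i$, $w_iZ_i^{\otimes2}$ and $Z_i^{\otimes4}$ are within $d^{-1/2}$ of their means in Euclidean norm, except with probability $O(d^5/N)=O(1/d)$. In that case $w$ is faithful and the fourth moment bound holds.

By Markov's inequality, all but an $o(1)$ fraction of the choices of $(Z_i)$ and $(v_a)$ satisfy the fourth moment bound and $\Pr[A\text{ is tame and }w\text{ is faithful}]\ge1-\xi^2$. Fix such a choice. This proves part 1.

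\medskip\noindent\emph{Repair.}
If $w$ is faithful, flip a uniformly random set of $|\sum_iw_i-M|$ ones or zeros, as needed, to obtain $w^*$ with $\sum_iw_i^*=M$. By Cauchy--Schwarz and the fourth moment bound, this changes $\hu$ and the second moment in any direction by at most $2e^{-5L}/\beta=o(\eps)$. So $w^*$ solves $\cP$ and satisfies the inequalities in part 2. If $w$ is not faithful, let $w^*$ be any fixed solution.

Given a faithful $w$, each coordinate is flipped with probability at most $e^{-10L}/\beta\le e^{-9L}$. A strategy run on $w$ reads at most $K$ coordinates, and it produces the same transcript on $w^*$ unless one of them is flipped. The total failure probability is at most $\xi^2+Ke^{-9L}\le\xi$.
\end{proof}

\end{document}
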